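# Karhunen–Loève Problems via Wasserstein Gradient Flows: A Universal Limit with Critical Dimension Sixteen

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for Fredholm equations of the second kind follows the Wasserstein gradient flow of a regularized Kullback–Leibler residual, and has been proposed for computing Karhunen–Loève eigenfunctions. We determine what it targets, for a stationary kernel, when the regularization vanishes or the domain grows. After rescaling, the minimizers retain only the covariance of the kernel and approach minimizers of a second-order Fisher information. These limits are not eigenfunctions. They are smooth in every dimension $d\le15$. For $d\ge16$ the isotropic limit has a pole of explicit order, even if the kernel and the reference measure are both Gaussian. As a by-product we identify the extremal densities of the second-order Cramér–Rao inequality.

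## 1 Introduction

The leading Karhunen–Loève eigenfunction of a stationary covariance $q(x-y)\ge0$ on a domain $\mathsf X\subseteq\mathbb R^d$ solves the homogeneous Fredholm equation of the second kind
$$\pi(x)=\lambda\int_{\mathsf X}q(x-y)\pi(y)\,dy,\qquad x\in\mathsf X.\tag{1}$$
Building on [8], Crucinio and Johansen [9] treat such equations by minimizing
$$\mathcal F_\alpha^\eta(\pi)=\mathrm{KL}(\pi\,|\,\lambda\,q*\pi+\eta)+\alpha\,\mathrm{KL}(\pi\,|\,\pi_0)\tag{2}$$
over probability densities, where $\pi_0$ is a reference measure and $\alpha,\eta$ are small. Their algorithm simulates the Wasserstein gradient flow of (2). In [9, Sec. 5.2] it is applied to the exponential and squared exponential kernels with a Gaussian $\pi_0$.

We ask what the minimizer of (2) is for these kernels. On $\mathbb R^d$, equation (1) has no solution among probability densities. On a bounded domain it has one, but the kernel loses mass through the boundary, so that solution need not minimize the residual. The result on vanishing regularization in [9, Prop. 2] assumes that the minimizers converge. Later work on convex drift–diffusion flows [6] concerns the speed at which a minimizer is approached, and does not describe it.

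We show that the answer is governed by the second-order Fisher information $\int(\Delta\rho)^2/\rho$. With a Gaussian reference measure, the minimizer spreads over a distance of order $\alpha^{-1/6}$. In the isotropic case its limiting shape is unique. This shape is smooth if $d\le15$, and if $d\ge16$ it blows up at the origin like $|x|^{-\gamma}$, where
$$\gamma=\tfrac12\Big(d-2+\sqrt{d^2-20d+68}\Big).\tag{3}$$
The same dichotomy holds on a large ball. In high dimension, the minimizer on the ball and the true eigenfunction are asymptotically mutually singular.

To our knowledge these statements are new, but several of their ingredients are not. Relative entropies of the form $\mathrm{KL}(\pi|K\pi)$ occur in the large deviations of multitype random trees and graphs [1], and related rate functions appear in [10]. Higher-order Fisher informations were introduced by Lions and Toscani [15] and studied on the line by Bobkov [3]. The threshold $10+4\sqrt2\approx15.66$ is that of Joseph and Lundgren [14] for the Dirichlet problem $-\Delta u=\lambda(1+u)^2$. From the literature on that problem we borrow the stability estimates of [7, 12] and the comparison with Hardy potentials of [4]. Singular null vectors of its linearization were studied in [5].

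The link with that literature is duality: the dual variable of our limit problem solves a quadratic elliptic equation, and the limiting density is a null vector of its linearization. The main difficulty is that this equation has no prescribed boundary data and may have a source term which changes sign. Moreover, a minimizer is at first only known to be integrable.

Section 2 derives the limit problem and Section 3 describes its minimizers. Section 4 gives two consequences, and Section 5 concludes. The longer proofs are in the appendices.

### 1.1 Notation

We identify measures with their densities and write $\rho[f]=\int f\,d\rho$ and $\mathrm{KL}(\rho|f)=\int\rho\log(\rho/f)$. The set of probability measures on $S$ is $\mathcal P(S)$. Densities on a domain are extended by zero. Radial functions are also viewed as functions of $r=|x|$. The positive constants $c,C$ may change from line to line.

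## 2 The Minimization Problem

### 2.1 Kernels and Asymptotic Regimes

Since
$$\mathrm{KL}(\pi|\lambda\,q*\pi+\eta)=\mathrm{KL}(\pi|q*\pi+\eta/\lambda)-\log\lambda,$$
the value of $\lambda$ only rescales $\eta$. We therefore set $\lambda=1$ in (2). We set $\mathcal F_\alpha^\eta=+\infty$ whenever the penalty is infinite.

**Assumption 1.** The function $q$ is an even probability density with identity covariance and finite fourth moment.

The kernels $e^{-|z|}$ and $e^{-|z|^2}$ satisfy this after normalization and a change of scale.

**Assumption 2.** We have $\mathsf X=D/\varepsilon$ with $\varepsilon\to0$, and one of the following holds.

(a) *Vanishing regularization.* $D=\mathbb R^d$ and $\pi_0\propto e^{-V/2}$ for a positive definite quadratic form $V$. The parameters satisfy $\alpha=\varepsilon^6$ and $0\le\eta=o(\varepsilon^{3d+4})$.

(b) *Large domain.* $D$ is a bounded open convex set containing $0$, $\pi_0$ is uniform on $\mathsf X$, and $V=0$. The parameters satisfy $0\le\alpha=o(\varepsilon^4)$ and $0\le\eta=o(\varepsilon^{d+4})$.

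Both regimes allow $\eta=0$, the value used in the experiments of [9].

### 2.2 Convergence of Minimizers

Define
$$\mathcal I(\rho)=\sup_{u\in C_c^\infty(\mathbb R^d)}\rho[-\Delta u-u^2],\qquad \mathcal E(\rho)=\mathcal I(\rho)+\rho[V],\qquad \mu=\inf_{\mathcal P(\bar D)}\mathcal E.\tag{4}$$
Lemma 1 in Appendix A shows that $\mu$ is positive and attained, and that $\mathcal I(\rho)=\frac14\int(\Delta\rho)^2/\rho$ whenever $\mathcal I(\rho)$ is finite. The Laplacian is taken on all of $\mathbb R^d$, also when $D$ is bounded.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$\inf\mathcal F_\alpha^\eta=(\mu/2+o(1))\,\varepsilon^4 .$$
*Let $\pi_\varepsilon$ be a minimizer, or any density whose value is within $o(\varepsilon^4)$ of the infimum, and put $\rho_\varepsilon=\varepsilon^{-d}\pi_\varepsilon(\cdot/\varepsilon)$. Then every sequence $\varepsilon\to0$ has a subsequence along which $\rho_\varepsilon$ converges in $L^1$ to a minimizer of $\mathcal E$.*

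*Proof.* See Appendix A.

In regime (a), the minimal value is thus of order $\alpha^{2/3}$ and the minimizer has width of order $\alpha^{-1/6}$. In both regimes the limit problem is the same for every $q$.

## 3 The Limiting Profile

### 3.1 Regularity up to Dimension Fifteen

**Proposition 2.** *Let $d\le15$ and let $(D,V)$ be as in Assumption 2. There exists $w\in C^\infty(D)$ such that every minimizer $\Pi$ of $\mathcal E$ is smooth and positive in $D$ and satisfies*
$$-\Delta w=w^2+\mu-V,\qquad-\Delta\Pi=2w\Pi.\tag{5}$$

*Proof.* See Appendix B.

### 3.2 A Pole from Dimension Sixteen

We call the problem *isotropic* if $D=\{|x|<R\}$ and $V=\kappa|x|^2$, where $(R,\kappa)$ is either $(\infty,1)$ or $(1,0)$. These two cases show that the restriction on $d$ in Proposition 2 is sharp.

**Proposition 3.** *In the isotropic cases the following hold.*

*(a) For every $d$, $\mathcal E$ has a unique minimizer $\Pi$, so that $\rho_\varepsilon\to\Pi$ in $L^1$. It is radial. On $D\setminus\{0\}$ it is smooth and positive, and (5) holds there.*

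*(b) If $d\ge16$, then as $x\to0$,*
$$|x|^2w(x)\to2(d-4),\qquad|x|^\gamma\,\Pi(x)\to c\in(0,\infty),$$
*with $\gamma$ given by (3).*

*(c) If $D=\mathbb R^d$, then for every $d$, $\log\Pi(x)\sim-\frac{2\sqrt2}{3}|x|^{3/2}$ as $|x|\to\infty$.*

*Proof.* See Appendix C.

The transition can be read off the minimizers of (2). For small $r$, the limiting mass $\lim_{\varepsilon\to0}\pi_\varepsilon(|x|\le r/\varepsilon)$ is of order $r^d$ if $d\le15$ and of order $r^{d-\gamma}$ if $d\ge16$. The exponent drops from $15$ in dimension fifteen to $8$ in dimension sixteen, and tends to $6$ as $d\to\infty$.

### 3.3 High Dimensions

Let $e_*$ be the lowest Dirichlet eigenvalue of $-\partial_s^2+\kappa s$ on $(0,R)$, and let $\psi_*$ be its positive $L^2$-normalized eigenfunction. For the ball, $\psi_*$ is a sine arch. For $\mathbb R^d$, $\psi_*(s)\propto\mathrm{Ai}(s-e_*)$ with $e_*=2.338\ldots$ Put $L=1$ for the ball and $L=(2d)^{2/3}$ for $\mathbb R^d$.

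**Proposition 4.** *In the isotropic cases, as $d\to\infty$, we have $\mu\sim4d^2L^{-2}e_*$. The law of $|x|^2/L$ under $\Pi$ converges weakly to $\psi_*(s)^2ds$.*

*Proof.* See Appendix D.1.

In particular, $\Pi$ does not concentrate on a thin shell, although the reference measure does.

## 4 Consequences

### 4.1 Comparison with the Eigenfunction

**Proposition 5.** *Under Assumptions 1 and 2(b), let $\phi_\varepsilon$ be the rescaling to $D$ of a probability density solving (1) for some $\lambda>0$. Then*
$$\liminf_{\varepsilon\to0}\|\rho_\varepsilon-\phi_\varepsilon\|_1>0.$$
*If $D$ is the unit ball, this lower limit tends to the maximal value $2$ as $d\to\infty$, whatever kernel is chosen in each dimension.*

*Proof.* See Appendix D.2.

### 4.2 The Second-Order Cramér–Rao Inequality

Let $\mu_d$ and $\Pi_d$ denote the minimal value and the minimizer for $D=\mathbb R^d$, $V=|x|^2$.

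**Proposition 6.** *Let $X$ have density $\rho$, with $\mathcal I(\rho)<\infty$ and $v=\mathbb E|X-\mathbb EX|^2<\infty$. Then*
$$v^2\int\frac{(\Delta\rho)^2}{\rho}\ \ge\ \frac{16}{27}\,\mu_d^3,$$
*with equality exactly for translates of dilations of $\Pi_d$. The extremal densities are never Gaussian, and they are bounded if and only if $d\le15$. The constant is asymptotic to $\frac{64}{27}e_*^3d^2$.*

*Proof.* The law of $s(X-\mathbb EX)$ has energy $s^{-4}\mathcal I(\rho)+s^2v$, whose minimum over $s>0$ is $3(\mathcal I(\rho)v^2/4)^{1/3}$. This is at least $\mu_d$, with equality exactly when the optimal dilation is a minimizer. The remaining claims follow from Propositions 2–4. ∎

Standard Gaussians give the value $2d^3$, so they miss the optimum by a factor of order $d$. On the line, [3, Thm. 1.3] yields the inequality with constant $1/3$. By [3, Thm. 1.2], Gaussians are extremal there under the different constraint $\mathbb E(X^2-1)^2=2$.

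## 5 Discussion

For stationary kernels, the minimizer of (2) is asymptotically determined by the reference measure and the covariance of the kernel. Our results concern the target of the algorithm in two limits. They do not contradict the numbers reported in [9, Sec. 5.2], which were obtained with one fixed choice of $\alpha$ and $\pi_0$.

On a bounded domain, the discrepancy in Proposition 5 has a simple remedy. Adding $\lambda\int_{\mathsf X}q*\pi-1$ to $\mathrm{KL}(\pi|\lambda\,q*\pi)$ gives the usual divergence between measures of unequal mass. It is convex and nonnegative, and vanishes exactly at solutions of (1). It does require the true value of $\lambda$.

We have not settled uniqueness of the limit for anisotropic $(D,V)$, nor its singular set when $d\ge16$.

## A Proof of Proposition 1

### A.1 Auxiliary Result

Extend $\mathcal I$ and $\mathcal E$ to finite measures by (4). They are convex, positively homogeneous and weakly lower semi-continuous. Convolution with a probability measure does not increase $\mathcal I$, and dilation by $s$ multiplies it by $s^{-4}$. For $\chi\in C_c^\infty$ we have $|\Delta\chi^4|\le C\chi^2$, so that $\mathcal I(\chi^4)<\infty$. By homogeneity,
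$$\mathcal E(\rho)\ge\mu\,\rho[1]\quad\text{for every finite measure }\rho\text{ on }\bar D.\tag{6}$$

**Lemma 1.** *(a) $\mathcal I(\rho)<\infty$ if and only if $-\Delta\rho=2w_\rho\rho$ on $\mathbb R^d$ for some $w_\rho\in L^2(\rho)$. In that case $\rho$ has a density, $\rho[w_\rho]=0$, $\mathcal I(\rho)=\rho[w_\rho^2]$, and*
$$\rho[-\Delta u-u^2]=\mathcal I(\rho)-\rho[(u-w_\rho)^2],\qquad u\in C_c^\infty.\tag{7}$$

*(b) The infimum $\mu$ is attained and positive. Every minimizer is the weak limit of probability measures $\rho_n$, compactly supported in $D$, with $\mathcal E(\rho_n)\to\mu$.*

*(c) If a minimizer $\Pi$ is continuous and positive on an open set $O\subseteq D$, then $w=w_\Pi$ solves the first equation of (5) on $O$ in the sense of distributions.*

*Proof.* (a) Scaling $u$ in (4) gives $|\rho[\Delta u]|\le2\mathcal I(\rho)^{1/2}\|u\|_{L^2(\rho)}$. Riesz's theorem provides $w_\rho$. Completing the square gives the converse, the formula for $\mathcal I$, and (7). Testing against cutoffs tending to $1$ gives $\rho[w_\rho]=0$. Finally, $\rho=(1-\Delta)^{-1}(\rho+2w_\rho\rho)$ is the convolution of a finite measure with an integrable kernel.

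(b) Sublevel sets are tight, so a minimizer exists. If $\mu=0$, it would be a nonzero integrable harmonic function on $\mathbb R^d$, which is impossible.

For bounded $D$, obtain $\rho_n$ by dilating with factors $s\uparrow1$. For $D=\mathbb R^d$, first convolve with the density proportional to $\exp(-\sqrt{1+|x/\delta|^2})$. This raises $\mathcal E$ by at most $C\delta^2$ and produces a smooth $f$ with $|\nabla f|+|\Delta f|\le C_\delta f$. Let $\chi_n=\chi(\cdot/n)$ for a cutoff $\chi$ equal to $1$ near $0$. Then $|\Delta(\chi_n^4f)|\le C_\delta\chi_n^2f$, so $\mathcal E(\chi_n^4f)\to\mathcal E(f)$ by dominated convergence. Normalize and let $\delta\to0$.

(c) For $\psi\in C_c^\infty(O)$, inequality (6) applies to $\Pi+t\psi$ for small $t$ of either sign. Differentiating at $t=0$ gives $\int[-w\Delta\psi-(w^2+\mu-V)\psi]=0$. ∎

Let $Z\sim q$ and $Kf(x)=\mathbb Ef(x+\varepsilon Z)$. For $f\in C_c^2$, Taylor's formula gives $Kf=f+\frac12\varepsilon^2\Delta f+o(\varepsilon^2)$ uniformly. In terms of $\rho=\varepsilon^{-d}\pi(\cdot/\varepsilon)$,
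$$\mathcal E_\varepsilon(\rho):=2\varepsilon^{-4}\mathcal F_\alpha^\eta(\pi)=2\varepsilon^{-4}\big\{\mathrm{KL}(\rho|K\rho+\eta\varepsilon^{-d})+\alpha\mathrm{KL}(\rho|\rho_0)\big\},$$
where $\rho_0\propto e^{-V/(2\varepsilon^2)}1_D$.

### A.2 Upper Bound

Fix $\delta>0$ and a probability measure $\nu$, compactly supported in $D$, with $\mathcal E(\nu)\le\mu+\delta$. Let $B=\{|x|<s\}$ and $b=(s^2-|x|^2)_+$, and let $\beta\propto b^4$ be a probability density. For small $s$, the density $\rho=\nu*\beta$ belongs to $C_c^3(D)$ and $\mathcal E(\rho)\le\mu+2\delta$.

Since $\rho$ has finite entropy, $2\varepsilon^{-4}\alpha\mathrm{KL}(\rho|\rho_0)\to\rho[V]$. The presence of $\eta$ only lowers the functional. It therefore remains to bound
$$\mathrm{KL}(\rho|K\rho)=\int_{\mathbb R^d}\Phi(\rho,K\rho),\qquad\Phi(f,g)=f\log(f/g)-f+g\le\frac{(f-g)^2}{g}.$$

We first treat $\beta$. As $b$ is Lipschitz and $\|\nabla^2\beta\|\le Cb^2$, Taylor's formula and the fourth moment give
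$$|K\beta-\beta|\le C\varepsilon^2(b^2+\varepsilon^2).$$
For $x\in B$ and small $\varepsilon$,
$$Kb(x)\ge\mathbb E\big(b(x)-2\varepsilon x\cdot Z\big)_+-d\varepsilon^2\ge\max\{b(x),c\varepsilon|x|\}-d\varepsilon^2\ge c\,(b(x)+\varepsilon).$$
Jensen's inequality gives $K\beta\ge c(b+\varepsilon)^4$ on $B$. Hence $\Phi(\beta,K\beta)\le C\varepsilon^4$ on $B$. Outside $B$ we have $\Phi(\beta,K\beta)=K\beta$, and
$$\int_{B^c}K\beta\le\int_B\beta(x)\,\mathbb P\big(2s\varepsilon|Z|\ge b(x)\big)dx\le C\varepsilon^4\int_B\mathbb E\big[|Z|^4;\,2s\varepsilon|Z|\ge b(x)\big]dx=o(\varepsilon^4).$$

By joint convexity of $\Phi$,
$$\varepsilon^{-4}\Phi(\rho,K\rho)\le\varepsilon^{-4}\,\nu*\Phi(\beta,K\beta)\le C1_{\{\rho>0\}}+e_\varepsilon,\qquad\|e_\varepsilon\|_1\to0.$$
On $\{\rho>0\}$ the left side converges pointwise to $(\Delta\rho)^2/(8\rho)$. Dominated convergence, applied to its minimum with $C1_{\{\rho>0\}}$, gives $\limsup\mathcal E_\varepsilon(\rho)\le\mathcal E(\rho)$. Thus $\limsup_\varepsilon\inf\mathcal E_\varepsilon\le\mu$.

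### A.3 Lower Bound and Compactness

Let $\delta\in(0,1/2)$, and let $u$ be measurable with $\varepsilon^2|u|\le1/2$. Integrate over $D$ the inequality $f\log(f/g)\ge f\log h+f-hg$, with
$$f=\rho,\qquad g=K\rho+\eta\varepsilon^{-d},\qquad h=(1+\varepsilon^2u)e^{-\delta\varepsilon^4V/2}.$$
Here $\int_DhK\rho\le1+\varepsilon^2\rho[Ku]$, and $\eta\varepsilon^{-d}\int_Dh=o(\varepsilon^4)$ by Assumption 2. The entropy inequality also gives
$$\alpha\mathrm{KL}(\rho|\rho_0)\ge\tfrac12(1-\delta)\varepsilon^4\rho[V]-C_\delta\varepsilon^6,$$
which is trivial in regime (b). Therefore, uniformly in $\rho$ and $u$,
$$\mathcal E_\varepsilon(\rho)\ge2\varepsilon^{-4}\rho\big[\log(1+\varepsilon^2u)-\varepsilon^2Ku\big]+(1-2\delta)\rho[V]-o(1).\tag{8}$$

Taking $u=0$ shows that the infimum is finite and that $(\rho_\varepsilon)$ is tight. For fixed $u\in C_c^\infty$,
$$2\varepsilon^{-4}\big[\log(1+\varepsilon^2u)-\varepsilon^2Ku\big]\to-\Delta u-u^2\quad\text{uniformly}.$$
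Along any subsequence with a weak limit $\Pi$, we thus have $\mathcal E(\Pi)\le\liminf\mathcal E_\varepsilon(\rho_\varepsilon)\le\mu$. So $\Pi$ is a minimizer and $\inf\mathcal E_\varepsilon\to\mu$.

For convergence in $L^1$, take $u=\operatorname{sign}(\rho_\varepsilon-K\rho_\varepsilon)$ in (8) and use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives $\|\rho_\varepsilon-K\rho_\varepsilon\|_1\le C\varepsilon^2$, and hence
$$\|\rho_\varepsilon-K^n\rho_\varepsilon\|_1\le Ct,\qquad n=\lfloor t/\varepsilon^2\rfloor.$$
For i.i.d. vectors with a density and finite variance, the central limit theorem holds in total variation (Prokhorov's theorem; see [2]). The convolution kernel of $K^n$ therefore converges in $L^1$ to the $\mathcal N(0,t\,\mathrm{Id})$ density $g_t$. By Scheffé's lemma, $g_t*\rho_\varepsilon\to g_t*\Pi$ in $L^1$. Consequently
$$\limsup\|\rho_\varepsilon-\Pi\|_1\le Ct+\|g_t*\Pi-\Pi\|_1,$$
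and we let $t\to0$. ∎

## B Proof of Proposition 2

**Stable approximate solutions.** Let $D'\Subset D$ be a smooth domain, let $\mu'\in(0,\mu)$, and put $f=\mu'-V$. The expression $\rho[-\Delta u-u^2+V]$ is affine and continuous on the compact convex set $\mathcal P(\bar D')$, and concave in $u\in C_c^\infty$. The minimax theorem [11] gives
$$\sup_u\min_{\bar D'}(-\Delta u-u^2+V)=\min_{\mathcal P(\bar D')}\mathcal E\ge\mu.$$
So the equation $-\Delta u=u^2+f$ has a smooth strict supersolution $\bar u$ on $\bar D'$. A sufficiently negative constant $-M<\min\bar u$ is a strict subsolution.

Minimize $\int_{D'}(\frac12|\nabla u|^2-\frac13u^3-fu)$ over $-M\le u\le\bar u$ with boundary value $-M$. The minimizer solves the equation [16, Thm. I.2.4 and its proof] and is smooth. By strictness it touches neither barrier in $D'$. Its second variation is therefore nonnegative:
$$2\int u\psi^2\le\int|\nabla\psi|^2,\qquad\psi\in C_c^1(D').\tag{9}$$

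**Local bounds.** Fix concentric balls $B_s\subset B_{2s}\subset B_{3s}\Subset D'$ with centre $x_0$. The constants below do not depend on $D'$ or $\mu'$.

The function $v=-u$ solves $\Delta v=v^2+f$. For large $C$, the Keller–Osserman barrier $\bar v=C(9s^2-|x-x_0|^2)^{-2}$ satisfies $\Delta\bar v\le\bar v^2+f$. Thus $v-\bar v$ cannot have a positive maximum, and $u\ge-C_1$ on $B_{2s}$.

Put $U=u+C_1+1$, so that $U\ge1$ and $-\Delta U\le U^2+C$ on $B_{2s}$. For $\theta=10/3$ and $0\le\chi\in C_c^\infty(B_{2s})$, integration by parts gives
$$\int|\nabla(U^\theta\chi)|^2=\frac{\theta^2}{2\theta-1}\int\Big[(-\Delta U)U^{2\theta-1}\chi^2+\frac{U^{2\theta}}{2\theta}\Delta(\chi^2)\Big]-\int U^{2\theta}\chi\Delta\chi.$$
Taking $\psi=U^\theta\chi$ in (9), we obtain
$$\Big(2-\frac{100}{51}\Big)\int U^{23/3}\chi^2\le C\int U^{20/3}\big(\chi^2+|\nabla\chi|^2+\chi|\Delta\chi|\big).$$
Choose $\chi=\chi_0^8$, where $0\le\chi_0\le1$ is a cutoff equal to $1$ on $B_s$. By Hölder's inequality the right side is at most
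$$C\int U^{20/3}\chi_0^{14}\le C\Big(\int U^{23/3}\chi_0^{16}\Big)^{20/23}.$$
Hence $u$ is bounded in $L^{23/3}(B_s)$. Since $d\le15$, we have $23/3>d/2$. The usual $W^{2,p}$ and Schauder bootstrap for $-\Delta u=u^2+f$ then bounds $u$ and all its derivatives on $B_{s/2}$.

**Passage to the limit.** Let $D'\uparrow D$ and $\mu'\uparrow\mu$. A subsequence of the solutions converges locally to some $w\in C^\infty(D)$ solving the first equation of (5).

Let $\Pi$ be any minimizer and take $\rho_n$ from Lemma 1(b). Apply (7) with $u=w$ near the support of $\rho_n$. This gives
$$\rho_n[(w-w_{\rho_n})^2]=\mathcal E(\rho_n)-\mu\to0.$$
By the Cauchy–Schwarz inequality, $\|\Delta\rho_n+2w\rho_n\|_1\to0$. Hence $-\Delta\Pi=2w\Pi$ in $D$. Elliptic regularity and the strong maximum principle show that $\Pi$ is smooth and positive. ∎

## C Proof of Proposition 3

### C.1 Radial Minimizers

Let $d\ge2$. By convexity, the average of a minimizer over rotations is a minimizer. Let $\Pi$ be a radial minimizer, and set $w=w_\Pi$ on $\{\Pi>0\}$ and $w=0$ elsewhere. Since $\Delta\Pi\in L^1(\mathbb R^d)$, the function $\Pi(r)$ belongs to $W^{2,1}_{\rm loc}(0,\infty)$, and in particular is $C^1$.

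For any finite measure $\rho$ on $\bar D$ with finite energy and any $t>0$, Lemma 1(a) gives
$$\mathcal I(\Pi+t\rho)=\mathcal I(\Pi)+t\,\mathcal I(\rho)-t\int(w-w_\rho)^2\frac{\Pi\rho}{\Pi+t\rho}.$$
Use (6), divide by $t$ and let $t\downarrow0$. Monotone convergence yields
$$\int_{\{\Pi>0\}}(w-w_\rho)^2\rho\le\mathcal E(\rho)-\mu\,\rho[1].\tag{10}$$

The choice $\rho=\chi^4$ with $\chi\in C_c^\infty(D)$ shows that $w\in L^2_{\rm loc}(D)$. The equation $\Pi''+\frac{d-1}r\Pi'+2w\Pi=0$ therefore has locally integrable coefficients on $(0,R)$. A zero of $\Pi\ge0$ in this interval would also be a zero of $\Pi'$, and would force $\Pi\equiv0$. Hence $\Pi>0$ on $(0,R)$. By Lemma 1(c) and ODE regularity, $w$ and $\Pi$ are smooth there and satisfy (5).

Now (10) reads $\int[w\Delta\rho+(w^2+\mu-V)\rho]\le0$. Take $\rho=\psi+\delta\chi^4$, where $0\le\psi\in C_c^\infty(D)$ and $\chi=1$ on the support of $\psi$, and let $\delta\to0$. We get $-\Delta w\ge w^2+\mu-V$ in distributions on all of $D$. Since $\mu>0$, $w$ is superharmonic near the origin, and so nonincreasing in $r$ there.

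Because $\Pi$ is a positive solution of $-\Delta\Pi=2w\Pi$, we have $2\int w\psi^2\le\int|\nabla\psi|^2$ for $\psi\in C_c^\infty(D\setminus\{0\})$. A test function supported in $\{r/2<|x|<r\}$ gives $w(r)\le Cr^{-2}$. Interior estimates and Harnack's inequality on dyadic annuli then give, for small $r$,
$$|w|+r|w'|+r^2|w''|\le Cr^{-2},\qquad|\Pi'|\le C\,\Pi/r.\tag{11}$$

### C.2 Proof of (a)

Let $\rho_1,\rho_2$ be minimizers and let $\Pi$ be the rotation average of $(\rho_1+\rho_2)/2$. By (10), $-\Delta\rho_1=2w\rho_1$. For a real spherical harmonic $Y$ of degree $\ell$, let $h(r)$ be the spherical mean of $\rho_1Y$ divided by $\Pi(r)$. Then $|h|\le2\|Y\|_\infty$ and
$$(ah')'=\ell(\ell+d-2)\,r^{-2}ah,\qquad a=r^{d-1}\Pi^2.$$

The integral $\int^Rdr/a$ diverges at $R$. If $R=1$, this is because $\Pi$ is $C^1$ and $\Pi(1)=0$. If $R=\infty$, then $r^{d-1}\Pi$ is integrable, so $a\le1$ on a set of infinite measure.

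For $Y=1$, the function $ah'$ is constant. Boundedness of $h$ forces this constant to vanish, and comparing masses gives $h=1$.

For $\ell\ge1$, put $Q=a(h^2)'$, so that $Q'\ge2r^{-2}ah^2\ge0$. If $Q$ were positive somewhere, $h^2$ would be unbounded as $r\uparrow R$. Thus $Q\le0$. If $h\not\equiv0$, it follows that $h^2\ge c$ near $0$. By (11),
$$-Q(r)\ge Q(2r)-Q(r)\ge c\,a(r)/r$$
for small $r$. Then $(h^2)'\le-c/r$, which contradicts boundedness. So $h=0$.

Hence $\rho_1=\Pi$, and likewise $\rho_2=\Pi$. When $d=1$, Proposition 2 shows that $\rho_1$ and $\Pi=(\rho_1+\rho_2)/2$ solve the same linear equation on $(-R,R)$. The argument for $Y=1$ then applies to $h=\rho_1/\Pi$. ∎

### C.3 Auxiliary Result for (b) and (c)

For $d\ge5$, the function $u=(d-4)/(|x|^2+\delta)$ satisfies $-\Delta u-u^2\ge u^2$. Using truncations of $u$ in (4) and letting $\delta\to0$ gives
$$(d-4)^2\,\Pi[\,|x|^{-4}]\le\mathcal I(\Pi)<\infty.\tag{12}$$
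From now on, set $t=\log r$ and $y(t)=r^2w(r)$. Dots denote derivatives in $t$.

**Lemma 2.** *Let $D=\mathbb R^d$ and $V=|x|^2$. If $\dot y(t_0)\le0$, then $\dot y(t)<0$ for all $t>t_0$.*

*Proof.* The function $w_s=s^2w(s\,\cdot)$ solves $-\Delta w_s=w_s^2+s^4\mu-s^6r^2$. Differentiating at $s=1$ shows that $\zeta=rw'+2w=\dot y/r^2$ solves
$$-\Delta\zeta-2w\zeta=4\mu-6r^2.$$
The Wronskian $W=r^{d-1}(\Pi\zeta'-\zeta\Pi')$ therefore satisfies
$$W'=r^{d-1}\Pi\,(6r^2-4\mu),$$
and has a limit at $0$. This limit is zero. For $d\le15$ this follows from smoothness. For $d\ge16$, (11) gives $|W|\le Cr^{d-4}\Pi$, and (12) gives $\liminf_{r\to0}r^{d-4}\Pi=0$.

Optimality under dilations gives $2\mathcal I(\Pi)=\Pi[r^2]$, so $6\Pi[r^2]=4\mu$. Thus $W'$ has integral zero and changes sign once, from negative to positive. Hence $W<0$ on $(0,\infty)$, which means that $\zeta/\Pi$ is strictly decreasing. ∎

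### C.4 Proof of (b)

Let $d\ge16$. Put $A=2(d-4)$, $\sigma=\sqrt{d^2-20d+68}>0$ and $F=r^4(V-\mu)$. The first equation of (5) becomes
$$\ddot y+(d-6)\dot y=y(A-y)+F.\tag{13}$$

**Step 1: $y$ tends to $0$ or $A$ as $t\to-\infty$.** By (11) and (13), $y$ and its first three derivatives are bounded near $-\infty$. The energy $H=\frac12\dot y^2+\frac13y^3-\frac12Ay^2$ satisfies
$$\dot H=-(d-6)\dot y^2+F\dot y.$$
Since $F$ is integrable near $-\infty$, so is $\dot y^2$. The derivative bounds then give $\dot y\to0$ and $\ddot y\to0$. By (13), $y(A-y)\to0$.

**Step 2: $y<A$ everywhere.** The function $z=A-y$ solves
$$\ddot z+(d-6)\dot z+Az=z^2-F.$$
The characteristic roots are $-k_\pm$, where $k_\pm=(d-6\pm\sigma)/2>0$. They are real because $d\ge16$. No nonzero solution of the homogeneous equation is bounded near $-\infty$, so
$$z(t)=\int_0^\infty G(s)\,(z^2-F)(t-s)\,ds,\qquad G(s)=\frac{e^{-k_-s}-e^{-k_+s}}{\sigma}>0,\qquad\int_0^\infty G=\frac1A.\tag{14}$$
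Hence $y<A$ wherever $V\le\mu$. This settles the case of the ball.

For $D=\mathbb R^d$, it gives $y<A$ on $(-\infty,t_\mu]$, where $t_\mu=\frac12\log\mu$. By Lemma 2 it suffices to show that $\dot y\le0$ somewhere on that interval.

Suppose instead that $\dot y>0$ throughout it. Step 1 then forces $y(-\infty)=0$ and $H(-\infty)=0$. On the interval we have $y>0$ and $\dot H<0$, so $H(t_\mu)<0$. We also have $F(t_\mu)=0$, and $\dot F>0$ for $t\ge t_\mu$. Therefore, for $t\ge t_\mu$ and as long as $y\ge0$,
$$\frac{d}{dt}(H-Fy)=-(d-6)\dot y^2-\dot Fy\le0.$$
At a first zero of $y$ we would have $H-Fy=\dot y^2/2\ge0$, which is impossible. So $w>0$ everywhere, contradicting $\Pi[w]=0$.

**Step 3: a lower bound on the pole.** The roots of $p^2-(d-2)p+2A$ are $\gamma$ and $\gamma-\sigma$, and $2<\gamma<d-4$. The second equation of (5) shows that $h=r^\gamma\Pi$ satisfies
$$\ddot h-\sigma\dot h=2zh>0.$$
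If $\dot h\ge0$ at some time, then $h$ is nondecreasing afterwards. This contradicts $\Pi(1)=0$ for the ball, and the integrability of $\Pi$ for $\mathbb R^d$. Thus $p:=-r\Pi'/\Pi>\gamma$ everywhere. Moreover,
$$\dot p=p^2-(d-2)p+2y.\tag{15}$$

**Step 4: $y\to A$.** Suppose that $y\to0$. By (15), there is $t_0$ such that $\dot p\le-1$ whenever $t\le t_0$ and $p\le d-3$. As $p>\gamma$, this forces $p>d-3$ for all $t<t_0-d$. Then $\Pi\ge cr^{3-d}$ near $0$, contradicting (12).

**Step 5: the exact order.** Let $m(t)=\sup_{s\le t}z(s)$, which tends to $0$ as $t\to-\infty$. By (14), $m\le(m^2+\mu e^{4t})/A$, so $z=O(e^{4t})$. The positive function $\xi=p-\gamma=-\dot h/h$ satisfies $\dot\xi=\sigma\xi+\xi^2-2z$ by (15). Consequently, for $s<t_0$,
$$\sigma\int_s^{t_0}\xi\le\xi(t_0)+2\int_{-\infty}^{t_0}z<\infty.$$
So $\log h$ has a finite limit as $t\to-\infty$. ∎

### C.5 Proof of (c)

In every dimension $y(-\infty)\ge0$. Since $\Pi[w]=0$ and $w\not\equiv0$, the function $y$ is negative somewhere. By Lemma 2 it remains negative from then on.

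On a unit ball centred at a distant point $x_0$, compare $-w$ with the barrier $|x_0|+1+C(1-|x-x_0|^2)^{-2}$, as in Appendix B. This gives $0<-w\le r+C$ for large $r$.

For any sequence $r_n\to\infty$, the functions $-w(r_n+s/\sqrt{r_n})/r_n$ therefore converge locally, along a subsequence, to a solution of $v''=v^2-1$ on $\mathbb R$ with $0\le v\le1$. Such a $v$ is bounded and concave, so it is constant and equal to $1$. Hence $w(r)\sim-r$.

For large $r$, $\Pi$ is subharmonic and integrable, so it tends to $0$. Also
$$\Delta e^{-cr^{3/2}}=\big(\tfrac94c^2+o(1)\big)\,r\,e^{-cr^{3/2}}.$$
The maximum principle for $\Delta+2w$ now bounds $\Pi$ above by a multiple of $e^{-cr^{3/2}}$ for each $0<c<2\sqrt2/3$, and below by such a multiple for each $c>2\sqrt2/3$. ∎

## D High Dimensions and Eigenfunctions

### D.1 Proof of Proposition 4

Put $s=|x|^2/L$ and $\Lambda=4d^2/L^2$, so that $V=\Lambda\kappa s$. Let $\rho$ be radial and let $p$ be the law of $s$ under $\rho$. By concavity we may restrict (4) to radial test functions $u=\sqrt\Lambda\,g(s)$. This gives
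$$\Lambda^{-1}\mathcal E(\rho)=\sup_{g\in C_c^\infty(\mathbb R)}p\Big[-g'-\frac{2s}{d}g''-g^2\Big]+\kappa\,p[s].\tag{16}$$

For a fixed probability density $p=\chi^4$ with $\chi\in C_c^\infty(0,R)$, the right side equals
$$\frac14\int\frac{\big(p'-\frac2d(sp)''\big)^2}{p}+\kappa\,p[s]\ \longrightarrow\ \int\Big(\big((\chi^2)'\big)^2+\kappa s\chi^4\Big).$$
Taking $\chi$ to be normalized cutoffs of $\psi_*^{1/2}$ yields $\limsup\mu/\Lambda\le e_*$.

The laws of $s$ under the minimizers are consequently tight. By (16), any subsequential limit $p$ satisfies
$$\sup_gp[-g'-g^2]+\kappa\,p[s]\le\liminf\mu/\Lambda\le e_*,$$
where the lower limit is taken along the subsequence. The supremum is one quarter of the Fisher information of $p$ on $\mathbb R$ [13, Thm. 4.2], that is, $\int_{\mathbb R}((\sqrt p)')^2$. So $\sqrt p$ lies in $H^1(\mathbb R)$ and vanishes outside $(0,R)$. The Rayleigh principle forces $\sqrt p=\psi_*$ and equality throughout. ∎

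### D.2 Proof of Proposition 5

With $\tau_\varepsilon=1/\lambda$, equation (1) reads $K\phi_\varepsilon=\tau_\varepsilon\phi_\varepsilon$ on $D$. For $f\in C^2(\mathbb R^d)$ vanishing outside $D$, it follows that
$$\varepsilon^{-2}(1-\tau_\varepsilon)\,\phi_\varepsilon[f]=\tfrac12\phi_\varepsilon[-\Delta f]+o(1).\tag{17}$$

Suppose that $\|\rho_\varepsilon-\phi_\varepsilon\|_1\to0$ along a sequence. By Proposition 1 we may assume that $\phi_\varepsilon$ converges to a minimizer $\Pi$. By (17), $\varepsilon^{-2}(1-\tau_\varepsilon)$ converges to a real number $w_0$, and $-\Delta\Pi=2w_0\Pi$ in $D$. Thus $\Pi$ is smooth and positive in $D$. Lemma 1(c) gives $w_0^2+\mu=0$, contradicting $\mu>0$.

Now let $D$ be the unit ball, with $d\ge3$. Let $\psi\ge0$ be the first Dirichlet eigenfunction of $-\Delta$ on the ball of radius $2$, extended by zero. Its eigenvalue $\ell$ is at least $(d-2)^2/16$ by Hardy's inequality. Since $\psi$ is bounded, and is smooth and positive near $\bar D$,
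$$\tau_\varepsilon\phi_\varepsilon[\psi]=\int_D\psi\,K\phi_\varepsilon\le\phi_\varepsilon[K\psi]=\big(1-\tfrac12\ell\varepsilon^2+o(\varepsilon^2)\big)\phi_\varepsilon[\psi].$$
Hence $\liminf\varepsilon^{-2}(1-\tau_\varepsilon)\ge\ell/2$. Apply (17) to $f=(1-|x|^2)_+^3$, for which $-\Delta f\le6d$. We obtain
$$\limsup_{\varepsilon\to0}\phi_\varepsilon[f]\le\frac{6d}{\ell}\le\frac{96\,d}{(d-2)^2}.$$

Fix $s<1$, and let first $\varepsilon\to0$ and then $d\to\infty$. The $\phi_\varepsilon$-mass of $\{|x|^2\le s\}$ tends to $0$. By Propositions 3(a) and 4, its $\rho_\varepsilon$-mass tends to $\int_0^s\psi_*^2$. Letting $s\uparrow1$ completes the proof. ∎
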